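# SHRINKAGE IN ZEROTH-ORDER OPTIMIZATION: RISK AND DESCENT FROM ONE PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ridge shrinkage can make a zeroth-order (ZO) gradient estimate more accurate and less useful for descent. A recent theorem establishes this for a fixed number of sphere directions in high dimension, with exact limiting ratios, explicit error brackets, and a negative Stein risk bound. We give a shorter proof of all these conclusions. Expanding one square shows that the normalized estimate is close in mean square to a multiple of the projected gradient whose squared length is exactly a scaled chi-square variable. Risk is a squared length, optimized descent is proportional to a squared cosine, and the shrinkage map is Lipschitz. The theorem follows from triangle inequalities, without a Stein kernel, a uniform integrability argument, or any sphere moment beyond the second. The resulting risk certificate is eventually negative for every number of directions and eventually smaller than the Stein bound.

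## 1 INTRODUCTION

A zeroth-order (ZO) method measures slopes along a few random directions and assembles them into a gradient estimate. In high dimension this estimate is much longer than the gradient, so shortening it removes squared error. A smaller learning rate also shortens the update. Does a data-dependent contraction still help once the learning rate has been tuned?

Anonymous (2026), called *the source* below, answers this question for a ridge rule with zero anchor. Its main result, Theorem 4.2, fixes the number of directions $m$ and lets the dimension $r$ grow. The ratios of risk and of optimized descent to their unshrunk values both converge to constants below one, with explicit $O_m(r^{-1/2})$ brackets. For $m\ge3$, a Stein bound certifies the risk reduction in large dimension.

The source proves this through three separate arguments. The certificate requires a Stein kernel built from spherical harmonics, together with its spectrum and fluctuations (Appendix A.4 there). The limits use almost sure convergence and sphere moments up to order eight (Appendix D.2). The brackets use an expansion over pairs of pairs of directions and a further coupling (Appendix D.3).

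We replace these arguments with one comparison. An unbiased estimate of a unit gradient that lies in a uniformly random $m$-dimensional subspace has second moment at least $r/m$, by Cauchy–Schwarz. Equality holds only for the rescaled orthogonal projection of the gradient. The sphere estimate has second moment $(r+m-1)/m$, so it must be relatively close to that projection. The interactions between individual directions never need to be computed.

**Contributions.** First, we derive the limits and explicit brackets from a single mean-square inequality, which uses only the mean and second moment of the estimate and the symmetry of its span.

Second, we recover the risk certificate from the same brackets. The inequality $(P+1)^2\ge4P$ places our upper bound below the Stein bound in large dimension. Our bound also becomes negative for $m=1,2$.

Third, we give a formula for a sufficient dimension. At $m=4$, it shows that $r\ge1500$ suffices.

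## 2 Related work

Quadratic-loss shrinkage goes back to James & Stein (1961), and Fathi et al. (2022) extend its analysis to non-Gaussian noise through Stein kernels. The source carries out that program for sphere estimates. It also has a kernel-free risk bound based on fourth moments of the estimate (its Lemma A.1). The separation theorem and its limiting constants are due to the source. We retain its use of strict Cauchy–Schwarz to compare those constants and its evaluation of the limit of the Stein expression. Our contribution is the passage from the finite-dimensional estimate to the constants.

A second line of work uses the projected gradient as an estimator. Meier et al. (2019) show that it maximizes the cosine with the gradient within the queried span and has mean squared cosine $m/r$. Kozak et al. (2021) analyze descent with uniformly random projections, including the Beta law of their squared length. Lin et al. (2025) compare averaging with projection. Closest to our near-equality step is Lemma C.3 of Liu (2026), in which the deficit in a rank–moment inequality for a random matrix controls a mean-square distance to its range projection. We use the projection only as a reference point, and transfer a nonlinear calculation from it to the average.

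The probabilistic devices are familiar. Exchanging a random subspace for a random vector is standard in proofs of the Johnson–Lindenstrauss lemma (Dasgupta & Gupta, 2003). The source attaches an independent Gaussian radius to each direction (Proposition D.5) and treats updates as elements of a Hilbert space (Appendix D.6). We attach one radius to the projected gradient, which lets the same vector measure both length and alignment. No result of these papers is assumed in the proofs.

## 3 Comparing risk and descent in the sphere model

We first recall the update and the quantities in the source's theorem.

### 3.1 The update and its two criteria

Let $m\ge1$, $r\ge\max\{3,m\}$, and $g=e_1\in\mathbb R^r$. For independent uniform unit vectors $u_1,\dots,u_m$, the raw and shrunken updates are

$$X=\frac rm\sum_{i=1}^m(g^\top u_i)u_i,\qquad S=\frac{\|X\|^2}{\|X\|^2+A}\,X,\qquad A=\frac{(r-1)(r-2)}{m(r+2)}.\tag{1}$$

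This is the source's rule with zero anchor and $\lambda=\tau^2=A$. The risk of an update $U$, and its best expected decrease at a fixed step on an isotropic quadratic, are

$$\mathcal R(U)=\mathbb E\|U-g\|^2,\qquad \mathcal D_I(U)=\sup_{\eta\ge0}\Big\{\eta\,\mathbb E[g^\top U]-\tfrac12\eta^2\mathbb E\|U\|^2\Big\}=\frac{(\mathbb E[g^\top U])_+^2}{2\,\mathbb E\|U\|^2}.\tag{2}$$

Write $\Delta_R=\mathcal R(S)-\mathcal R(X)$. Since $\mathbb E[u_iu_i^\top]=I/r$, each vector $r(g^\top u_i)u_i$ has mean $g$ and second moment $r$. Hence

$$\mathbb EX=g,\qquad V:=\mathcal R(X)=\frac{r-1}{m},\qquad \mathbb E\|X\|^2=1+V.\tag{3}$$

All errors will be measured by the number $\delta>0$ defined by

$$\delta^2=\frac{1+V}{A}-1.\tag{4}$$

Because $mA=r-5+12/(r+2)$, we have $\delta^2\le(m+4)/(r-5)$ for $r>5$.

### 3.2 The limiting constants and the Stein expression

For $P\sim\chi_m^2/m$ and $q_\infty=P/(P+1)$, put

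$$a_m=\mathbb E[Pq_\infty],\qquad b_m=\mathbb E[Pq_\infty^2],\qquad s_m=\sqrt{1-a_m^2/b_m}.\tag{5}$$

At the parameters in (1), the source's Stein bound is the number

$$B_{\rm St}=-\frac{A^2}{Q}-\frac{A^2(A+4\kappa)}{Q^2}+\sigma_{\rm tr}+\sigma_F,\qquad Q=1+V+A,\qquad \kappa=\frac{2(r-1)}{m(r+2)},\tag{6}$$

where

$$\sigma_{\rm tr}^2=\frac{(r-2)^2(r-1)}{2(r+2)m^3},\qquad \sigma_F^2=\frac1{m^3}\left[\frac{r^2}4+\frac{3r(r-2)}{4(r+2)}-\frac{(r-1)(r^2+4r-4)}{(r+2)^2}\right].$$

We treat (6) only as a definition. That it bounds $\Delta_R$ in large dimension is part of what we prove.

## 4 Risk reduction and descent loss from one projection

We compare the raw update with a reference vector and then read both criteria from that comparison. For random vectors, write $\langle U,U'\rangle=\mathbb E[U^\top U']$ and $\|U\|_{L^2}^2=\langle U,U\rangle$.

### 4.1 Coupling the update with the projected gradient

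Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(u_1,\dots,u_m)$, which has rank $m$ almost surely. Take $\rho\ge0$ independent of the directions, with $\rho^2\sim\chi_r^2$, and set

$$Y=\frac{X}{\sqrt A},\qquad Z=\frac{\rho\,\Pi g}{\sqrt m}.\tag{7}$$

**Lemma 4.1** (Projection coupling)**.** *The squared length $\|Z\|^2$ has law $\chi_m^2/m$. Every square-integrable function $U$ of the directions with $\Pi U=U$ satisfies*

$$\langle Z,U\rangle=\frac{\mathbb E\rho}{\sqrt m}\,\mathbb E[g^\top U].\tag{8}$$

*Moreover, $\langle Z,Y\rangle\ge1$ and $\|Y-Z\|_{L^2}\le\delta$.*

Thus $Z$ has two roles. It approximates the normalized update, and by (8) it can replace the gradient when alignment is measured. The proof is in Appendix A.1.

### 4.2 Why a length and an angle determine both ratios

**Theorem 4.2** (Separation at a fixed direction count)**.** *Fix $m\ge1$.*

*(i) For every $r\ge\max\{3,m\}$,*

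$$\frac{A\big(\sqrt{b_m}-\frac98\delta\big)_+^2-1}{V}\le\frac{\mathcal R(S)}{\mathcal R(X)}\le\frac{A\big(\sqrt{b_m}+\frac98\delta\big)^2+1}{V},\tag{9}$$

$$1-\big(s_m+\tfrac94\delta\big)^2\le\frac{\mathcal D_I(S)}{\mathcal D_I(X)}\le(1+\delta^2)\Big[1-\big(s_m-\tfrac94\delta\big)_+^2\Big].\tag{10}$$

*(ii) As $r\to\infty$,*

$$\frac{\mathcal R(S)}{\mathcal R(X)}\to b_m<1,\qquad \frac{\mathcal D_I(S)}{\mathcal D_I(X)}\to\frac{a_m^2}{b_m}<1,$$

*and the endpoints of (9) and (10) lie within $O_m(r^{-1/2})$ of these limits.*

*(iii) As $r\to\infty$,*

$$\frac{B_{\rm St}}{\mathcal R(X)}\to\beta_m:=-\frac34+\frac{1/\sqrt2+1/2}{\sqrt m},$$

*and $\beta_m<0$ for $m\ge3$. Put $C=A(\sqrt{b_m}+\frac98\delta)^2+1-V$. For every $m\ge1$ and all sufficiently large $r$,*

$$\Delta_R\le C<\min\{0,B_{\rm St}\}\qquad\text{and}\qquad\mathcal D_I(S)<\mathcal D_I(X).\tag{11}$$

For $m\ge3$ and large $r$, this gives the source's conclusion: the same rule has $\Delta_R\le B_{\rm St}<0$ and strictly lower optimized descent.

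The constants have a geometric meaning. In the normalization (7), shrinkage is the map $\psi(y)=\|y\|^2y/(1+\|y\|^2)$. It sends the unit vector $Z$ of $L^2$ to a vector of length $\sqrt{b_m}$ and turns it through an angle with sine $s_m$. The shortening reduces risk, and the turn reduces optimized descent. Since $\psi$ is $9/8$-Lipschitz, replacing $Z$ by $Y$ changes both quantities by $O(\delta)$. Appendix A.2 gives the full proof.

### 4.3 Locating the loss in finite dimensions

The brackets also give one dimension threshold for both inequalities in (11).

**Corollary 4.3** (An explicit sufficient dimension)**.** *If $m\ge3$ and $r\ge5+11(m+4)/s_m^2$, then*

$$\mathcal D_I(S)<\mathcal D_I(X),\qquad \Delta_R\le A\beta_m<0,\qquad A\beta_m\le B_{\rm St}.$$

Appendix B proves the corollary. Table 1 compares it and (10) with the source's examples, whose dimensions were not claimed to be minimal.

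Table 1: Sufficient dimensions and upper bounds on the descent ratio. The limits and the source's entries come from its Table 4. Our entries are computed from those limits and rounded upward.

| $m$ | $a_m^2/b_m$ | Sufficient $r$ here | Source's $r$ | Source's bound at its $r$ | Bound (10) at the same $r$ |
|---|---|---|---|---|---|
| 4 | 0.937713 | 1,500 | 131,072 | 0.981347 | 0.947 |
| 8 | 0.957560 | 3,200 | 262,144 | 0.987756 | 0.964 |
| 16 | 0.974551 | 8,700 | 524,288 | 0.995074 | 0.979 |

## 5 Discussion and Conclusion

### 5.1 Discussion

The proof of (9) and (10) uses little about the sampling law. It needs $X$ to lie in a uniformly random $m$-dimensional subspace, with $\mathbb EX=g$, finite risk $V$, and $g^\top X\ge0$. The ridge must satisfy $0<mA\le r^2/(r+2)$. Both brackets therefore hold for uniformly random orthonormal directions. They also hold for Gaussian directions with $r>3$ and $A=(r-3)/m$, where $V=(r+1)/m$ and $\delta^2=(m+4)/(r-3)$.

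The source's Stein kernel has uses beyond its main theorem. Its Theorem 4.1 covers arbitrary anchors, other ridge parameters, and small dimensions. We prove the case that the separation theorem invokes, namely rule (1) in large dimension. We do not reprove the general inequality or the extensions to nonzero anchors.

Our brackets have the same order in $r$ as the source's, with different constants. The upper bound on the descent ratio is smaller at every point of Table 1. The risk error is of order $\sqrt{m/r}$, so the source's risk bracket has better dependence on $m$.

### 5.2 Conclusion

With few directions, the sphere estimate has nearly the smallest second moment that unbiasedness and its span allow. This forces it close to a rescaled projection of the gradient. The limiting ratios, the explicit brackets, and the risk certificate all follow from that fact.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified. No simulations were run, and no proof depends on the numerical values in Table 1.

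## REFERENCES

Anonymous. Shrinkage in zeroth-order optimization: Estimation risk and expected descent. Submission to ICLR 2027, 2026.

Sanjoy Dasgupta and Anupam Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

Max Fathi, Larry Goldstein, Gesine Reinert, and Adrien Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *The Annals of Statistics*, 50(5):2737–2766, 2022.

W. James and Charles Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pp. 361–379, 1961.

David Kozak, Stephen Becker, Alireza Doostan, and Luis Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. *Computational Optimization and Applications*, 2021. arXiv:2003.02684.

Wei Lin, Qingyu Song, and Hong Xu. The multi-query paradox in zeroth-order optimization. arXiv:2509.15552, 2025.

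Kang Liu. Unbiased low-rank approximation for repeated matrix-vector multiplication: Stability and optimal sampling. arXiv:2611.00787, 2026.

Florian Meier, Asier Mujika, Marcelo Matheus Gauy, and Angelika Steger. Improving gradient estimation in evolutionary strategies with past descent directions. arXiv:1910.05268, 2019.

**Guide to the appendices.** Appendix A is the complete proof of the main theorem. Appendix B derives the sufficient dimension and is not needed for that proof.

# A Proof of the separation theorem

## A.1 Proof of Lemma 4.1

By rotation invariance, $\|\Pi v\|$ has the same law for every fixed unit vector $v$. Let $z\sim N(0,I_r)$ be independent of $\Pi$. Conditioning on $z$ shows that $\|\Pi z\|$ has the law of $\rho\|\Pi g\|$. Conditioning on $\Pi$ shows that $\|\Pi z\|^2\sim\chi_m^2$. Hence $\|Z\|^2\sim\chi_m^2/m$, and in particular $\|Z\|_{L^2}=1$.

If $\Pi U=U$, then $(\Pi g)^\top U=g^\top U$. Independence of $\rho$ gives (8).

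Hölder's inequality gives $(\mathbb E\rho^2)^3\le(\mathbb E\rho)^2\,\mathbb E\rho^4$. Since $\mathbb E\rho^2=r$ and $\mathbb E\rho^4=r(r+2)$,

$$(\mathbb E\rho)^2\ge\frac{r^2}{r+2}\ge mA.$$

By (8) and (3), $\langle Z,Y\rangle=\mathbb E\rho/\sqrt{mA}\ge1$. By (4), $\|Y\|_{L^2}^2=1+\delta^2$. Therefore

$$\|Y-Z\|_{L^2}^2=(1+\delta^2)-2\langle Z,Y\rangle+1\le\delta^2.\qquad\square$$

## A.2 Proof of Theorem 4.2

**Shrinkage map.** Let $\psi(y)=qy$ with $q=\|y\|^2/(1+\|y\|^2)$, so that $S=\sqrt A\,\psi(Y)$. Its Jacobian is the symmetric matrix $qI+2yy^\top/(1+\|y\|^2)^2$. The eigenvalues are $q$ and $3q-2q^2$, and both lie in $[0,9/8]$. Thus $\psi$ is $9/8$-Lipschitz, and Lemma 4.1 gives

$$\|\psi(Y)-\psi(Z)\|_{L^2}\le\tfrac98\delta.\tag{12}$$

**Constants.** By Lemma 4.1 we may take $P=\|Z\|^2$ in (5). Then

$$\psi(Z)=q_\infty Z,\qquad\langle Z,\psi(Z)\rangle=a_m,\qquad\|\psi(Z)\|_{L^2}^2=b_m.$$

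These constants satisfy

$$\frac14\le a_m^2<b_m\le\frac14+\frac1{2m}.\tag{13}$$

The first inequality is Jensen's for the convex function $p^2/(p+1)$, since $\mathbb EP=1$. The second is Cauchy–Schwarz, which is strict because $Z\ne0$ almost surely and $q_\infty$ is not constant. For the third, $(P+1)^2\ge4P$ gives $Pq_\infty^2\le P^2/4$, and $\mathbb EP^2=1+2/m$.

**Risk.** By (1), $0\le g^\top S\le g^\top X$, so $\mathbb E[g^\top S]\in[0,1]$. Hence

$$\big|\mathcal R(S)-A\|\psi(Y)\|_{L^2}^2\big|=\big|1-2\,\mathbb E[g^\top S]\big|\le1.$$

By (12), $\|\psi(Y)\|_{L^2}$ is within $\frac98\delta$ of $\sqrt{b_m}$. This proves (9).

**Descent.** For nonzero $U,U'\in L^2$, the sine of the angle between them is

$$d(U,U')=\min_{c\in\mathbb R}\frac{\|U-cU'\|_{L^2}}{\|U\|_{L^2}}=\left(1-\frac{\langle U,U'\rangle^2}{\|U\|_{L^2}^2\|U'\|_{L^2}^2}\right)^{1/2}.$$

It is symmetric and unchanged by rescaling. It also satisfies the triangle inequality. Indeed, for unit vectors with orthogonal decompositions $U=cU'+e$ and $U'=c'U''+e'$, we have $|c|\le1$ and $U-cc'U''=e+ce'$.

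Now $d(Z,\psi(Z))=s_m$, and $S$ is a multiple of $\psi(Y)$. By (12) and (13),

$$|d(Z,S)-s_m|\le d(\psi(Z),\psi(Y))\le\frac{9\delta}{8\sqrt{b_m}}\le\tfrac94\delta.\tag{14}$$

Both $X$ and $S$ lie in the range of $\Pi$ and have nonnegative inner product with $g$. Substituting (8) in (2) therefore gives

$$\frac{\mathcal D_I(S)}{\mathcal D_I(X)}=\frac{1-d(Z,S)^2}{1-d(Z,X)^2}.$$

The denominator equals $\langle Z,Y\rangle^2/(1+\delta^2)$, so it lies between $1/(1+\delta^2)$ and $1$. Together with (14), this proves (10).

**Limits.** We have $\delta=O_m(r^{-1/2})$, $A/V=1-4/(r+2)$, and $1/V=m/(r-1)$. Part (ii) follows from (9), (10), and (13).

**Certificate.** After division by $V$, the numbers $A,Q,\kappa,\sigma_{\rm tr},\sigma_F$ tend respectively to $1,\ 2,\ 0,\ 1/\sqrt{2m},\ 1/(2\sqrt m)$. Substitution in (6) gives $B_{\rm St}/V\to\beta_m$. This limit is negative for $m\ge3$ because $1/\sqrt2+1/2<5/4<3\sqrt3/4$.

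The upper bound in (9) says that $\Delta_R\le C$. By (13),

$$\frac CV\to b_m-1\le-\frac34+\frac1{2m}<\min\{0,\beta_m\}.$$

Hence $C<\min\{0,B_{\rm St}\}$ for all large $r$. The descent inequality in (11) follows from part (ii). $\square$

# B Proof of the sufficient dimension

Assume the hypotheses of Corollary 4.3. Then $r>\max\{5,m\}$ and $\delta^2\le s_m^2/11$.

**Descent.** Since $\sqrt{11}>13/4$, we have $s_m-\frac94\delta\ge\delta$. The upper endpoint of (10) is therefore at most $1-\delta^4<1$.

**Risk.** By (13),

$$b_m\delta^2\le\frac{b_m-a_m^2}{11}\le\frac1{22m},\qquad \delta^2\le4b_m\delta^2\le\frac2{11m}.$$

Since $V\ge A$, equation (4) gives $(1-V)/A=1+\delta^2-2V/A\le\delta^2-1$. Consequently

$$\frac{\Delta_R}{A}\le\frac CA\le b_m-1+\frac94\sqrt{b_m}\,\delta+\frac{145}{64}\delta^2\le-\frac34+\frac1{2m}+\frac1{2\sqrt m}+\frac1{2m}\le\beta_m<0,$$

where we used $1/m\le1/\sqrt{2m}$.

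**Comparison with the Stein expression.** The identity $V=A+2\kappa$ gives $4\kappa\le2Q-4A$. The first two terms of (6) thus sum to at least

$$-3A\cdot\frac AQ\Big(1-\frac AQ\Big)\ge-\frac34A.$$

For the other two terms,

$$2m\sigma_{\rm tr}^2=\frac{r+2}{r-1}A^2\ge A^2,\qquad 4m\sigma_F^2\ge\frac{r^2-4(r-1)}{m^2}=\frac{(r-2)^2}{m^2}\ge A^2.$$

Adding these bounds gives $B_{\rm St}\ge-\frac34A+A/\sqrt{2m}+A/(2\sqrt m)=A\beta_m$. $\square$
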